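\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\mv}{\mathsf v}
\newcommand{\fv}{\mathfrak v}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Const}{\textit{Const.}\,}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Fastest relaxation of neuronal networks]{The fastest relaxation of equilateral neuronal networks under non-local node feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

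\begin{abstract}
We study the cable equation with a constant leak $p$ on a finite network with edges of unit length. Its dynamic and Kirchhoff node conditions are coupled by an arbitrary real matrix. We show that the exponential decay rate is less than $p+17\pi^2/2$, and less than $p+5\pi^2$ if no node is dynamic. Both constants are optimal: they are approached on long paths with one and with no dynamic node, respectively. Symmetric matrices give at most $p+\pi^2$. The first constant is also the sharp limit for the rate of convergence to equilibrium, in Wasserstein distance, when the dynamic nodes are driven by fractional Brownian motion with $H\ge1/2$.
\end{abstract}

\keywords{Diffusion on networks, non-local node conditions, optimal decay rate, determinantal representations, fractional Brownian motion}
\subjclass[2020]{34B45, 47D06, 93D15, 60H15}

\maketitle

\section{Introduction}

Bonaccorsi and Mugnolo \cite{BM} studied a diffusion on a network whose nodes carry either a dynamic condition with noise (active nodes, or somata) or a Kirchhoff law (passive nodes). All nodes interact through a matrix $B$, which need be neither diagonal nor symmetric. They showed that a positive definite $B$ makes the system exponentially stable, so that the solution converges in law to a Gaussian equilibrium. They also suggested reading a non-local $B$ as a stabilizing feedback. We ask how far the rate of convergence can be improved by the choice of $B$ and of the graph.

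As in \cite{BM}, all edges have unit length. We assume in addition that the leak coefficient is a constant $p$. An energy estimate cannot give a rate above $p+\pi^2$, but this says little about the spectrum when $B$ is not symmetric. On a tree with $n$ nodes the matrix has $n^2$ free entries, while a fixed interval contains only $O(n)$ eigenvalues of the uncontrolled system. One might therefore expect large trees to admit arbitrarily large rates.

This is not so. Theorem \ref{th:upper} shows that, for every graph and every real $B$, the rate is less than
\[
p+\tfrac{17}{2}\pi^2,\qquad\text{and less than}\quad p+5\pi^2\quad\text{if all nodes are passive.}
\]
The harder part is Theorem \ref{th:sharp}, by which neither constant can be lowered. The first is approached on paths with a single soma, the second on passive paths. The matrices we construct are not explicit, and we do not estimate their size.

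Section \ref{sec:model} describes earlier work and the model. In Section \ref{sec:abstract} we prove the two theorems and apply them to the stochastic equation. Section \ref{sec:complex} treats complex matrices. For these, $p+5\pi^2$ remains the exact limit on passive networks, while with somata we obtain a universal bound that we do not claim to be sharp.

\section{Motivations and setting}\label{sec:model}

The model of \cite{BM} extends Rall's description of a dendritic tree attached to a lumped soma. Its deterministic part combines the dynamic node conditions of \cite{MR} with the non-local ones of \cite{Mu}. Exponential stability is obtained in \cite[Proposition 3.3]{BM} in the form $\|\cS(t)\|\le e^{-\omega t}$, for some unspecified $\omega>0$.

Non-self-adjoint node conditions have since been studied systematically, see \cite{HKS}. Two works are closest to ours. Behrndt, Langer, Lotoreichik and Rohleder \cite[Section 10]{BLLR} treat passive networks with a general matrix $B$ and enclose the spectrum in regions depending on $B$. Such enclosures bound the decay rate from below. Kennedy and Lang \cite{KL} treat large complex diagonal matrices, and show that the eigenvalues which stay bounded approach the Dirichlet spectrum. For self-adjoint conditions there are sharp variational upper bounds on low eigenvalues, see for instance \cite{KKMM}. We know of no earlier upper bound on the decay rate that is uniform over all trees and all non-symmetric matrices.

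In control theory, the choice of $B$ is a static output feedback problem. For a generic finite-dimensional system, the whole spectrum can be assigned once the feedback has more entries than the state has dimensions \cite{Wa}. In our problem the characteristic function obeys a few linear relations that do not depend on $B$. The upper bound is thus akin to root optimization for polynomials under an affine constraint \cite{BGMO}. To prove sharpness we must show that these relations are the only obstruction, while keeping infinitely many eigenvalues under control.

\subsection{The equation}

\begin{assum}\label{ass}
The graph $\mathsf G$ is finite and connected, with $m\ge1$ edges of unit length and nodes $\mv_1,\dots,\mv_n$. The first $n_0$ nodes are active, where $0\le n_0\le n$. The leak $p\in\R$ is the same constant on all edges.
\end{assum}

This assumption is in force throughout. Let $V=(V_1,\dots,V_m)$ be a continuous function on $\mathsf G$, and let $q=q^V\in\C^n$ be the vector of its node values. We write $(KV)_i$ for the sum of the derivatives of $V$ at $\mv_i$, each taken in the direction pointing into the edge. Let $P$ be the diagonal projection of $\C^n$ onto the active coordinates. The deterministic system is
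\begin{equation}\label{eq:system}
\dot V_j=V_j''-pV_j\quad(j=1,\dots,m),\qquad P\dot q=KV-Bq .
\end{equation}
Its state is $\fv=(V,q_1,\dots,q_{n_0})\in\mathcal X:=L^2(0,1)^m\times\C^{n_0}$. Its generator $\cA$ is associated with the form
\[
\mathfrak a(\mathfrak u,\fv)=(U'|V')+p\,(U|V)+(Bq^U|q^V),
\]
defined on the continuous, edgewise $H^1$ functions. For every $B\in M_n(\C)$, the operator $\cA$ generates a compact analytic semigroup $(\cS(t))_{t\ge0}$, see \cite[Proposition 3.1]{BM}. Noise will be added in Subsection \ref{sec:long}.

\subsection{The decay rate}

The growth bound of an analytic semigroup equals the spectral bound of its generator \cite[Corollary IV.3.12]{EN}. Hence the \emph{decay rate} is
\[
\omega(\cA):=-\lim_{t\to\infty}\frac{\log\|\cS(t)\|}{t}
=-\sup\{\Re\lambda:\lambda\text{ is an eigenvalue of }\cA\}.
\]
Replacing $(p,B)$ by $(0,B-pP)$ replaces $\cA$ by $\cA+p$. In all spectral arguments we therefore take $p=0$.

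\begin{rem}\label{rem:energy}
An estimate $\|\cS(t)\|\le e^{-\omega t}$ for all $t\ge0$ implies $\Re\mathfrak a(\fv,\fv)\ge\omega|\fv|^2$. Testing with $\sin\pi x$ on a single edge gives $\omega\le p+\pi^2$. In particular, $\omega(\cA)\le p+\pi^2$ for Hermitian $B$. Any faster decay must come with a prefactor larger than one.
\end{rem}

\section{The spectral formulation}\label{sec:abstract}

We write
\[
\lambda=z^2,\qquad c=\cosh z,\qquad s=\frac{\sinh z}{z},\qquad \lambda_l=-\pi^2l^2\quad(l\ge1).
\]
The functions $c$ and $s$ are entire in $\lambda$, and
\begin{equation}\label{eq:cs}
\lambda s^2=c^2-1,\qquad |c|,\,|s|\le e^{|\Re z|}.
\end{equation}
The zeros of $s$ are the points $\lambda_l$. They are simple, and $c(\lambda_l)=(-1)^l$. We call an entire function real if it is real on $\R$.

Let $\mathsf G$ be a tree, with degree matrix $D$ and adjacency matrix $N$. Following the reduction of equilateral networks to matrices due to von Below \cite{vB}, we introduce the characteristic function
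\begin{equation}\label{eq:F}
F_B(\lambda):=s^m\det\Big(\frac cs\,D-\frac1s\,N+\lambda P+B\Big).
\end{equation}

\begin{lemma}\label{le:char}
Let $\mathsf G$ be a tree, $p=0$ and $B\in M_n(\C)$.
\begin{enumerate}
\item $F_B$ is a polynomial in $\lambda,c,s$, and $|F_B|\ge s^m$ for large positive $\lambda$. If $B$ is real, then $F_B$ is real, and positive for such $\lambda$.
\item Let $\sigma\in\R^n$ have the entries $\sigma_i=(-1)^{l\operatorname{dist}(\mv_1,\mv_i)}$. Then
\begin{equation}\label{eq:values}
F_B(\lambda_l)=(-1)^{lm}\big(n_0\lambda_l+\sigma^\top B\sigma\big).
\end{equation}
\item The zeros of $F_B$ are exactly the eigenvalues of $\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n=m+1$, we have $F_B=s^{-1}\det(cD-N+s(\lambda P+B))$. With $\Sigma=\operatorname{diag}\sigma$,
\[
(-1)^lD-N=(-1)^l\,\Sigma(D-N)\Sigma .
\]
This matrix is singular. By the matrix-tree theorem its adjugate is $(-1)^{lm}\sigma\sigma^\top$. Thus $\det(cD-N)$ is divisible by $c^2-1=\lambda s^2$, and $F_B$ is a polynomial in $\lambda,c,s$. Near $\lambda_l$ we have $c=(-1)^l+O(s^2)$, and expanding the determinant to first order in $s$ gives \eqref{eq:values}. As $\lambda\to+\infty$, the diagonal entries of the matrix in \eqref{eq:F} diverge, with real parts tending to $+\infty$, and the other entries stay bounded. This proves (1) and (2).

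The eigenvalue problem reads $V''=\lambda V$, $KV=(\lambda P+B)q$. If $s\neq0$, then $V$ is determined by $q$, and $KV=-s^{-1}(cD-N)q$. This gives (3) away from the points $\lambda_l$.

If $\lambda=\lambda_l$, then $V_j(x)=V_j(0)\cos\pi lx+\alpha_j\sin\pi lx$, and continuity means that $q=q_1\sigma$. An edge $j$ from $\mv_a$ to $\mv_b$ contributes $\pi l\alpha_j(e_a-(-1)^le_b)$ to $KV$. On a tree, the vectors $e_a-(-1)^le_b$ form a basis of $\sigma^\perp$. So a non-zero solution exists if and only if $\sigma^\top(\lambda_lP+B)\sigma=0$.
\end{proof}

The point of \eqref{eq:values} is that $\sigma$ depends only on the parity of $l$. All the values $F_B(\lambda_l)$ are therefore governed by two numbers, however large $B$ is.

\subsection{A universal bound}

\begin{theo}\label{th:upper}
Let Assumption \ref{ass} hold and let $B$ be real. Then
\[
\omega(\cA)<p+\tfrac{17}2\pi^2 .
\]
If $n_0=0$, or $m$ is odd, or $\mathsf G$ is not a tree, then $\omega(\cA)<p+5\pi^2$.
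\end{theo}

\begin{proof}
If $\mathsf G$ contains a cycle, orient it, and put $V_j=\sin2\pi x$ on its edges and $V_j=0$ elsewhere. Then $q=0$ and $KV=0$, so $\omega(\cA)\le4\pi^2$.

Now let $\mathsf G$ be a tree and let $\omega\le\omega(\cA)$. The function $F_B$ has order at most $1/2$, and its zeros lie in $\Re\lambda\le-\omega$. By Hadamard's theorem it is a locally uniform limit of products of linear and quadratic polynomials in $\lambda+\omega$ with non-negative coefficients. Hence
\begin{equation}\label{eq:positive}
F_B(\lambda)=\sum_{k\ge0}a_k(\lambda+\omega)^k,\qquad a_k\ge0 .
\end{equation}
Infinitely many $a_k$ are positive, by Lemma \ref{le:char}(1). On the other hand, \eqref{eq:values} gives
\begin{equation}\label{eq:diff}
F_B(\lambda_1)-F_B(\lambda_3)=(-1)^m8\pi^2n_0,\qquad F_B(\lambda_2)-F_B(\lambda_4)=12\pi^2n_0 .
\end{equation}

Suppose that we may take $\omega=17\pi^2/2$. Then \eqref{eq:positive} and \eqref{eq:diff} yield
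\begin{align*}
0&\ge3\big(F_B(\lambda_1)-F_B(\lambda_3)\big)-2\big(F_B(\lambda_2)-F_B(\lambda_4)\big)\\
&=\sum_{k\ge0}a_k\Big(\frac{\pi^2}2\Big)^k\big[3\cdot15^k-3(-1)^k-2\cdot9^k+2(-15)^k\big].
\end{align*}
The bracket vanishes for $k=0,1$. For $k\ge2$ it is at least $15^k-2\cdot9^k-3>0$. This is a contradiction.

Finally, let $n_0=0$ or let $m$ be odd, and suppose that we may take $\omega=5\pi^2$. Then
\[
0\ge F_B(\lambda_1)-F_B(\lambda_3)=2\sum_{k\text{ odd}}a_k(4\pi^2)^k .
\]
So $F_B$ is even about $-5\pi^2$. This is impossible, because $F_B$ grows at most polynomially as $\lambda\to-\infty$ and faster than any polynomial as $\lambda\to+\infty$.
\end{proof}

\subsection{Existence of almost optimal feedbacks}

\begin{theo}\label{th:sharp}
Let $p\in\R$ and $\delta>0$. For every sufficiently large even $m$, the following holds on the path with $m$ edges of unit length.
\begin{enumerate}
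\item If all nodes are passive, there is a real matrix $B$ with $\omega(\cA)\ge p+5\pi^2-\delta$.
\item If one endpoint is active and all other nodes are passive, there is a real matrix $B$ with $\omega(\cA)\ge p+\frac{17}2\pi^2-\delta$.
\end{enumerate}
\end{theo}

In this subsection $\mathsf G$ is such a path, $m$ is even, $p=0$ and $n_0\in\{0,1\}$. Let $\cP_m$ be the space of real polynomials in $c$ and $s$ of total degree at most $m$, viewed as functions of $\lambda$, and let $\cP=\bigcup_m\cP_m$. We denote the Chebyshev polynomials by $T_j$, so that $T_j(c)=\cosh jz$.

The proof needs three preparations. We first show that $B$ lets us choose the $\cP_m$-part of $F_B$ almost freely. Next we approximate entire functions by elements of $\cP_m$ on a whole half-plane, subject to a number of interpolation conditions that does not grow with $m$. Finally we exhibit a function with the desired zeros which can be adjusted to meet these conditions.

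\subsection*{Assigning the characteristic function}

The next lemma constructs a determinantal representation of a plane curve, a subject that goes back to Dixon \cite{Di}; see also \cite{Be}. We use the Hilbert--Burch construction for a set of interpolation points of Radon's type \cite{Ra}. Since we need a real representation with a prescribed leading part and a prescribed minor, we give the whole argument.

\begin{lemma}\label{le:assign}
Let $Q\in\cP_m$ and $\theta\in\R$. Put
\[
F=z\sinh mz+Q\quad\text{if }n_0=0,\qquad F=\lambda T_m(c)+\theta\lambda s+Q\quad\text{if }n_0=1 .
\]
For all but finitely many $\nu\in\R$ there is a real matrix $B$ with $F_B=F+\nu s^m$.
\end{lemma}

\begin{proof}
Relabel the nodes $0,\dots,m$ along the path, so that $P=n_0e_me_m^\top$. We work with polynomials in two variables $\xi,\eta$, for which we shall substitute $c/s$ and $1/s$. After this substitution, multiplication by $s^m$ maps the real polynomials of degree at most $m$ onto $\cP_m$.

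The forms $\tau_j=\eta^mT_j(\xi/\eta)$, $0\le j\le m$, are a basis of the forms of degree $m$. By the Chebyshev recursion, the vector $\tau=(\tau_j)$ satisfies
\begin{equation}\label{eq:tau}
(\xi D-\eta N)\tau=\phi\,e_m,\qquad \phi:=\xi\tau_m-\eta\tau_{m-1}.
\end{equation}
Moreover, $s^m\phi=z\sinh mz=\lambda sT_m'(c)/m$.

Let $c_1,\dots,c_m$ be the zeros of $T_m$. By Lagrange interpolation there are real $b_i$ with $\sum_ib_iT_m(c)/(c-c_i)=\theta-T_m'(c)/m$. Set
\[
\Lambda=2^{m-1}\prod_{i=1}^m(\xi-c_i\eta+b_i).
\]
Its leading form is $\tau_m$. Expanding in $s$ and using $\lambda s^2\cP_{m-2}\subset\cP_m$, we find
\[
s^m(\phi+\lambda\Lambda)\in\lambda T_m(c)+\theta\lambda s+\cP_m .
\]
In both cases, therefore, $F=s^m(\Theta+n_0\lambda\Lambda)$ for a real polynomial $\Theta(\xi,\eta)$ with leading form $\phi$.

On the line $\xi=c_i\eta-b_i$, the polynomial $\Theta+\nu$ has odd degree $m+1$ in $\eta$, since $\phi(c_i,1)=-T_{m-1}(c_i)\ne0$. For all but finitely many $\nu$, its zeros on each of these $m$ lines are simple and lie on none of the other lines. At least one zero on each line is real. So we can select a conjugation-invariant set of exactly $i$ zeros on the $i$-th line. Let $\mathcal D\subset\C^2$ be the union of these sets.

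A polynomial of degree less than $m$ that vanishes on $\mathcal D$ is zero. Indeed, it vanishes on the $m$-th line; after division by the equation of that line it vanishes on the $(m-1)$-th; and so on. Since $\mathcal D$ has $m(m+1)/2$ points, interpolation on $\mathcal D$ by such polynomials is uniquely solvable. Hence there is a unique polynomial $\Psi_j$ with leading form $\tau_j$ that vanishes on $\mathcal D$. By uniqueness, $\Psi_j$ is real and $\Psi_m=\Lambda$. The $\Psi_j$ span the real polynomials of degree at most $m$ that vanish on $\mathcal D$.

By \eqref{eq:tau}, the entries of $(\Theta+\nu)e_m-(\xi D-\eta N)\Psi$ have degree at most $m$, and they vanish on $\mathcal D$. So this vector equals $B\Psi$ for a real matrix $B$. Thus
\begin{equation}\label{eq:Psi}
(\xi D-\eta N+\lambda P+B)\Psi=(\Theta+\nu+n_0\lambda\Lambda)\,e_m .
\end{equation}

Let $\Delta$ be the vector of cofactors of the last row of this matrix. It does not involve $\lambda$, and $\Delta_0$ has leading form $\eta^m=\tau_0$. The first $m$ rows therefore have rank $m$. They annihilate both $\Delta$ and $\Psi$, so $\Delta$ is a rational multiple of $\Psi$. The polynomials $\Psi_0$ and $\Psi_m$ are coprime, because their leading forms are. Hence the multiplier is a polynomial, and comparing $\Delta_0$ with $\Psi_0$ shows that it is $1$. By \eqref{eq:Psi}, the determinant of the matrix is $\Theta+\nu+n_0\lambda\Lambda$.
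\end{proof}

\subsection*{Approximation on a half-plane}

From now on $z=x+iy$. We fix $\omega_0>0$ and put
\[
\HH=\{\lambda:\Re\lambda\ge-\omega_0\}.
\]
Thus $\lambda\in\HH$ means $y^2\le x^2+\omega_0$. Given an integer $J$, the \emph{jet} of a function at $\lambda_l$ is the list of its derivatives of orders $0,\dots,2J-1$ at that point.

\begin{prop}\label{pr:approx}
Given $\beta,\gamma>0$ and $\varrho\ge1$, there is an integer $J\ge4$ with the following property. For large even $m$, let
\[
G_m=T_m(c)R_m+\theta_m\lambda s
\]
be a real entire function, where $\theta_m\in[-1,1]$ and $R_m$ is a rational function of $\lambda$ with $|R_m|\le e^{\beta m}$ for $|\lambda|\ge\varrho$. Assume that $G_m$ has the same jets at $\lambda_1,\dots,\lambda_J$ as some element of $\cP$. Then, for large $m$, there is $Q_m\in\cP_m$ such that
\[
|G_m-Q_m|\le e^{-\gamma m}e^{m|x|}\qquad\text{on }\HH .
\]
\end{prop}

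\begin{proof}
\emph{Step 1: the behaviour at infinity.}
Write $R_m=\sum_{k\ge0}a_k\lambda^{-k}$, where $a_k\in\R$ and $|a_k|\le e^{\beta m}\varrho^k$. For $k\le m/4$, divide with remainder:
\[
T_m=(c^2-1)^kT_{m,k}+r_{m,k},\qquad\deg r_{m,k}<2k .
\]
The moduli of the coefficients of $T_m$ sum to at most $3^m$. Expanding $(c^2-1)^{-k}$ in powers of $1/c$, we see that the corresponding sums for $T_{m,k}$ and $r_{m,k}$ are at most $6^m$ and $15^m$. Put
\[
Q^{(1)}=\sum_{k\le m/4}a_ks^{2k}T_{m,k}(c)\in\cP_m .
\]
By \eqref{eq:cs},
\[
T_m(c)R_m-Q^{(1)}=\sum_{k\le m/4}a_k\lambda^{-k}r_{m,k}(c)+T_m(c)\sum_{k>m/4}a_k\lambda^{-k}.
\]
For $|\lambda|\ge2\varrho$, the modulus of this function is at most
\[
2e^{\beta m}\big(15^me^{m|x|/2}+(\varrho/|\lambda|)^{m/4}e^{m|x|}\big).
\]
Let $\varphi(x)=e^{|x|}(1+|x|)^{-1/2}$, and note that $\varphi(x)\ge e^{|x|/2}$. Using the maximum principle in $|\lambda|\le2\varrho$, we obtain $\beta_1>1$, depending only on $\beta$ and $\varrho$, such that
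\begin{equation}\label{eq:step1}
|T_m(c)R_m-Q^{(1)}|\le e^{(\beta_1-1)m}\varphi(x)^m\qquad\text{for all }z\in\C .
\end{equation}

We now fix the parameters. Choose $X\ge3+\sqrt{\omega_0}$ and then $Y\ge8X$, $Y\notin\pi\mathbb Z$, such that
\begin{equation}\label{eq:XY}
e^{\beta_1}(X-1)^{-1/2}\le e^{-\gamma-2},\qquad Y^2\ge16X^2(\beta_1+\gamma+2).
\end{equation}
Let $J\ge Y$ be an integer. The constants below may depend on these parameters, but not on $m$ or $z$.

\emph{Step 2: removing the jets.}
The jets of $G_m-Q^{(1)}$ at $\lambda_1,\dots,\lambda_J$ are those of an element of $\cP$. By \eqref{eq:step1} and Cauchy's estimates they are $O(e^{\beta_1m})$. The jet map on $\cP$ has finite rank, and we fix a linear right inverse on its range. This yields $Q^{(2)}\in\cP$ with the same jets as $G_m-Q^{(1)}$, with degree bounded independently of $m$, and with coefficients $O(e^{\beta_1m})$. The function
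\[
U=G_m-Q^{(1)}-Q^{(2)}
\]
vanishes to order at least $2J$ at $\lambda_1,\dots,\lambda_J$. For large $m$ we have $Q^{(2)}\in\cP_m$ and
\begin{equation}\label{eq:U}
|U|\le\Const(1+|z|)\,e^{\beta_1m}\varphi(x)^m .
\end{equation}
It remains to approximate $U$. In the rest of this proof we regard $U$ and $s$ as even functions of $z$.

\emph{Step 3: the approximant.}
Define the even entire function
\[
\chi(\zeta)=\frac{\sqrt m}{X\sqrt\pi}\int_{-Y/2}^{Y/2}e^{m(\zeta-it)^2/X^2}\dd t .
\]
The same expression with the integral taken over $\R$ equals $1$. Hence the Gaussian tail bound and \eqref{eq:XY} give, for $|\Re\zeta|\le X$,
\begin{equation}\label{eq:chi}
\begin{aligned}
|\chi(\zeta)|&\le e^m,\\
|\chi(\zeta)|&\le e^{-(\beta_1+\gamma+1)m}&&\text{if }|\Im\zeta|=Y,\\
|1-\chi(\zeta)|&\le e^{-(\beta_1+\gamma+1)m}&&\text{if }|\Im\zeta|\le Y/4 .
\end{aligned}
\end{equation}
By Step 2, $\Phi=\chi U/s^{2J}$ is holomorphic on the strip $|\Im\zeta|\le Y$. It is even, and real on the imaginary axis.

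We convolve $\Phi$ with a Dirichlet kernel whose first $J$ side peaks on either side have been removed. Put $M=m-2J+\frac12$ and
\begin{gather*}
\kappa(\zeta)=\frac1{2\sinh(\zeta/2)}\prod_{j=1}^J\Big(1+\frac{\zeta^2}{4\pi^2j^2}\Big),\\
I(z)=\frac1{2\pi i}\int_{-iY}^{iY}\Phi(\zeta)\,\kappa(\zeta-z)\big(e^{M(\zeta-z)}-e^{-M(\zeta-z)}\big)\dd\zeta .
\end{gather*}
Recall that $\sinh(M\zeta)/\sinh(\zeta/2)=\sum_{|j|\le m-2J}e^{j\zeta}$. Since $I$ is even and real on $\R$, it is a real linear combination of the functions $z^k\cosh jz$ with $k$ even and $z^k\sinh jz$ with $k$ odd, where $0\le k\le2J$ and $0\le j\le m-2J$. Now $s^{2J}z^k=s^{2J-k}\sinh^kz$. For the stated parities, $\sinh^kz\cosh jz$ and $\sinh^kz\sinh jz$ are polynomials in $c$ of degree at most $k+j$. Therefore
\[
Q^{(3)}:=s^{2J}I\in\cP_m .
\]

\emph{Step 4: the error.}
By evenness and continuity it suffices to consider $z^2\in\HH$ with $x>0$. Choose $X'\in\{X-2,X\}$ with $|x-X'|\ge1$. Consider the rectangle $|\Re\zeta|\le X'$, $|\Im\zeta|\le Y$. Let $\Gamma_+$ and $\Gamma_-$ be the right and left halves of its boundary, both run from $-iY$ to $iY$.

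If $x<X'$, then $|y|\le2X\le Y/4$. In this case the only pole of $\kappa(\zeta-z)$ in the rectangle is $\zeta=z$, with residue $1$. If $x>X'$, there is no pole in the rectangle. We move the term containing $e^{\mp M(\zeta-z)}$ to $\Gamma_\pm$ and obtain
\begin{equation}\label{eq:contour}
\big|I(z)-\mathbf 1_{\{x<X'\}}\Phi(z)\big|\le\frac{e^{Mx}}{2\pi}\int_{\Gamma_+\cup\Gamma_-}|\Phi(\zeta)|\,e^{-M|\Re\zeta|}\,|\kappa(\zeta-z)|\,|\mathrm d\zeta| .
\end{equation}
On $\Gamma_\pm$ the function $1/s$ is bounded, and
\[
|\Phi(\zeta)|\,e^{-M|\Re\zeta|}\le\Const e^{-(\gamma+1)m}.
\]
On the vertical sides this follows from \eqref{eq:XY}, \eqref{eq:U} and the first line of \eqref{eq:chi}. On the horizontal sides it follows from \eqref{eq:U} and the second line. Since $\zeta-z$ stays at distance at least $1$ from the poles of $\kappa$, we also have
\[
|\kappa(\zeta-z)|\le\Const(1+|z|)^{2J}e^{-x/2}.
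\]
Multiplying \eqref{eq:contour} by $|s|^{2J}\le\Const(1+|z|)^{-2J}e^{2Jx}$, we arrive at
\[
\big|Q^{(3)}-\mathbf 1_{\{x<X'\}}\chi U\big|\le\Const e^{-(\gamma+1)m}e^{mx}.
\]

If $x<X'$, then $|(1-\chi)U|$ obeys the same bound, by \eqref{eq:U} and the third line of \eqref{eq:chi}. If $x>X'$, then $|U|$ itself does. Indeed, in that case $1+|z|\le\Const(1+x)$ and $(1+x)^{1-m/2}\le(X-1)^{1-m/2}$, so that \eqref{eq:U} and \eqref{eq:XY} apply. Thus $Q_m=Q^{(1)}+Q^{(2)}+Q^{(3)}$ has the required property for large $m$.
\end{proof}

\subsection*{A model spectrum}

Put
\[
l_*=3+n_0,\qquad w_*=\frac{1+l_*^2}2 .
\]
Thus $w_*=5$ if $n_0=0$, and $w_*=17/2$ if $n_0=1$. Assume that $\omega_0<\pi^2w_*$, and choose $w\in(w_*-\frac12,w_*)$ with $\omega_1:=\pi^2w>\omega_0$. Then $w$ is not the square of an integer, and
\begin{equation}\label{eq:w}
|l^2-w|<w-1\quad(1<l<l_*),\qquad l^2-w>w-1\quad(l\ge l_*).
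\end{equation}
The second inequality is where the constants of Theorem \ref{th:sharp} enter.

We have $T_m(c)=\prod_{j\ge1}(1+\lambda/\mu_j)$ with $\mu_j=\pi^2(j-\frac12)^2/m^2$. For an integer $L\ge9$, we move the first $Lm$ zeros to $-\omega_1$:
\begin{equation}\label{eq:fm}
f_m=T_m(c)\prod_{j=1}^{Lm}\frac{\lambda+\omega_1}{\lambda+\mu_j}
=\prod_{j=1}^{Lm}\frac{\lambda+\omega_1}{\mu_j}\ \prod_{j>Lm}\Big(1+\frac\lambda{\mu_j}\Big).
\end{equation}
Let $\varrho=2\pi^2L^2$. For $|\lambda|\ge\varrho$ and $j\le Lm$ we have
\begin{equation}\label{eq:factor}
\frac13\le\Big|\frac{\lambda+\omega_1}{\lambda+\mu_j}\Big|\le3 .
\end{equation}

\begin{lemma}\label{le:model}
If $L$ is fixed large enough, the following assertions hold.
\begin{enumerate}
\item There is $\gamma_0>0$ such that $|f_m|\ge e^{-\gamma_0m}e^{m|x|}$ on $\HH$ for all $m$.
\item For each $l\ge1$ there is $u_l\in\R$ with $|f_m(\lambda_l)|=e^{u_lm+o(m)}$. Each derivative of $f_m^{\pm1}$ at $\lambda_l$ has modulus at most $e^{\pm u_lm+o(m)}$.
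\item We have $u_1<0$. Moreover, $u_l<u_1$ for $1<l<l_*$, and $u_l>u_1$ for $l\ge l_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\lambda\in\HH$ and $|\lambda|\ge\varrho$, then $2x^2=|\lambda|+\Re\lambda\ge2$. Hence $|T_m(c)|\ge e^{m|x|}/4$, and \eqref{eq:factor} applies. On the rest of $\HH$ the variable $x$ is bounded, and
\[
|f_m|\ge\Big(\frac{\omega_1-\omega_0}{\pi^2L^2}\Big)^{Lm}\prod_{j>Lm}\Big(1-\frac{\omega_0}{\mu_j}\Big)\ge e^{-O(m)} .
\]
Here we used that $\omega_0/\mu_j\le1/2$ for $j>Lm$, and that $\sum_{j>Lm}\mu_j^{-1}=O(m)$.

(2) Since $|T_m(c(\lambda_l))|=1$, the number $m^{-1}\log|f_m(\lambda_l)|$ is a midpoint Riemann sum for
\[
u_l:=\int_0^L\log\Big|\frac{w-l^2}{t^2-l^2}\Big|\dd t .
\]
These sums converge, because the only possible singularity is at the grid point $t=l$, and the integrand is monotone and integrable on either side of it. Next,
\[
\frac{f_m'}{f_m}=\frac{Lm}{\lambda+\omega_1}+\sum_{j>Lm}\frac1{\lambda+\mu_j},\qquad |\lambda_l+\mu_j|\ge\frac{\pi^2}{2m}.
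\]
So $f_m'/f_m$ and each of its derivatives at $\lambda_l$ are bounded by a power of $m$. This proves (2).

(3) For $l\le L$, integration gives
\[
u_l/L=\log|l^2-w|+2-2\log L-\psi(l/L),
\]
where $\psi(v)=(1+v)\log(1+v)+(1-v)\log(1-v)$. On $[0,1]$ the function $\psi$ is increasing, and $0\le\psi(v)\le2v^2$. Hence $u_1<-L$ for large $L$, and \eqref{eq:w} gives $u_l<u_1$ for $1<l<l_*$.

For $l_*\le l\le L$,
\[
\frac{u_l-u_1}L\ge\log\frac{l^2-w}{w-1}-\frac{2l^2}{L^2}.
\]
If $l\ge9$, the logarithm exceeds $\log9>2$, so the right-hand side is positive. For the finitely many remaining $l$ it is positive by \eqref{eq:w}, once $L$ is large. Finally, for $l>L$ we have $u_l\ge L\log(1-w/l^2)\ge-L>u_1$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:sharp}}

Fix $0<\omega_0<\pi^2w_*$. For large even $m$ we shall find a real $B$ such that $F_B$ has no zero in $\HH$. By Lemma \ref{le:char}, this gives $\omega(\cA)\ge\omega_0$.

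Take $L$, $\varrho$ and $\gamma_0$ as above. Let $J$ be given by Proposition \ref{pr:approx} for $\beta=2L$ and $\gamma=\gamma_0+1$. Put
\[
r(\lambda)=\prod_{l=l_*}^J(\lambda-\lambda_l)^{2J},\qquad d=\deg r,\qquad g_m=\frac{f_m}{(\lambda+\omega_1)^d}.
\]
For large $m$, the function $g_m$ is entire and satisfies the estimates of Lemma \ref{le:model}(2). We look for a polynomial $h$ close to $r$ such that $g_mh$ meets the required interpolation conditions.

\emph{Step 1: interpolation at $\lambda_l$ for $l<l_*$.}
The function $s$ is a local coordinate at each $\lambda_l$. The function $c+1$ has a double zero at $\lambda_l$ for odd $l$, and $c-1$ has one for even $l$. Hence the functions $(c\pm1)^Js^k\in\cP$ realize, by linear combination, arbitrary real jets at $\lambda_1$ and $\lambda_2$.

Similarly, since $\lambda_1\ne\lambda_3$, the functions $1$, $s^k$ and $\lambda s^k$ ($k\ge1$) realize all pairs of real jets at $\lambda_1$ and $\lambda_3$ whose values agree. All these functions belong to $\cP$, except possibly $\lambda s$. The jet at $\lambda_2$ can then be adjusted by means of $(c+1)^Js^k$.

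For a real entire function $f$, put
\[
\alpha(f)=n_0\,\frac{f(\lambda_1)-f(\lambda_3)}{8\pi^2}.
\]
Since $m$ is even, $\alpha(\lambda T_m(c))=n_0$. We apply a fixed linear interpolation map of the kind just described to $f-\alpha(f)\lambda T_m(c)$. This gives a function
\[
E_mf\in\alpha(f)\lambda T_m(c)+\theta(f)\lambda s+\cP
\]
with the same jets as $f$ at $\lambda_l$ for $l<l_*$. Here $\theta(f)\in\R$, and $\theta(f)=0$ if $n_0=0$. The numbers $\alpha(f)$, $\theta(f)$ and the jets of $E_mf$ at $\lambda_1,\dots,\lambda_J$ are linear functions of the jets of $f$ at $\lambda_l$, $l<l_*$. The norms of these linear maps are bounded by a power of $m$, since the jets of $\lambda T_m(c)$ are.

\emph{Step 2: interpolation at $\lambda_l$ for $l\ge l_*$.}
Let $h$ be a real polynomial of degree at most $d+1$. Let $\mathcal K_mh$ be the polynomial of degree less than $d$ which has the same jets as $E_m(g_mh)/g_m$ at $\lambda_{l_*},\dots,\lambda_J$. This defines a linear operator on a space of fixed finite dimension. By Lemma \ref{le:model},
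\[
\|\mathcal K_m\|\le\exp\Big(m\big(u_1-\min_{l_*\le l\le J}u_l\big)+o(m)\Big)\longrightarrow0 .
\]
Set $h_0=(1-\mathcal K_m)^{-1}r$ and $h_1=(1-\mathcal K_m)^{-1}(\lambda r)$. These polynomials are monic, of degrees $d$ and $d+1$, and they converge to $r$ and $\lambda r$. Define
\[
\varepsilon=\frac{\alpha(g_mh_0)}{1-\alpha(g_mh_1)},\qquad h=h_0+\varepsilon h_1,\qquad F^*=g_mh .
\]
Then $\alpha(F^*)=\varepsilon$. Moreover, $h-\mathcal K_mh$ is a multiple of $r$. Hence $F^*$ and $E_mF^*$ have the same jets at all of $\lambda_1,\dots,\lambda_J$.

By Lemma \ref{le:model}(3), the numbers $\alpha(g_mh_1)$, $\varepsilon$ and $\theta:=\theta(F^*)$ tend to $0$. If $n_0=0$, then $\varepsilon=\theta=0$. If $n_0=1$, then $\varepsilon>0$ for large $m$, because $g_m(\lambda_1)>0$, $r(\lambda_1)>0$ and $u_3<u_1$.

\emph{Step 3: a lower bound for $F^*$.}
The coefficients of $h$ converge to those of $r$, so $d$ of its zeros converge to the zeros of $r$. Thus $h=(a+\varepsilon\lambda)\tilde h$, where $\tilde h$ is real and monic, $\tilde h\to r$ and $a\to1$. Since $\varepsilon\ge0$, on $\HH$ we have $|a+\varepsilon\lambda|\ge a-\varepsilon\omega_0\ge1/2$ for large $m$. The zeros of $r$ lie outside $\HH$, so $|\tilde h|/|\lambda+\omega_1|^d$ is bounded below on $\HH$, uniformly for large $m$. By Lemma \ref{le:model}(1) and $\gamma=\gamma_0+1$, for large $m$ we get
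\begin{equation}\label{eq:lower}
|F^*|\ge4e^{-\gamma m}e^{m|x|}\qquad\text{on }\HH .
\end{equation}

\emph{Step 4: conclusion.}
The rational function $R_m=F^*/T_m(c)-\varepsilon\lambda$ is holomorphic in $|\lambda|\ge\varrho$ and bounded at infinity. By \eqref{eq:factor} it is $O(3^{Lm})$ on $|\lambda|=\varrho$. For large $m$ we thus have $|R_m|\le e^{\beta m}$ in $|\lambda|\ge\varrho$. By Step 2, the function
\[
G_m=T_m(c)R_m-\theta\lambda s=F^*-\varepsilon\lambda T_m(c)-\theta\lambda s
\]
has the jets of an element of $\cP$ at $\lambda_1,\dots,\lambda_J$. Proposition \ref{pr:approx} and \eqref{eq:lower} give $Q_m\in\cP_m$ with
\begin{equation}\label{eq:final}
|\varepsilon\lambda T_m(c)+\theta\lambda s+Q_m-F^*|\le\tfrac14|F^*|\qquad\text{on }\HH .
\end{equation}
Fix such an $m$. We claim that some function $F$ of the form allowed in Lemma \ref{le:assign} satisfies
\begin{equation}\label{eq:inf}
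\inf_{\HH}|F|\,e^{-m|x|}>0 .
\end{equation}

If $n_0=1$, take $F=\lambda T_m(c)+\varepsilon^{-1}(\theta\lambda s+Q_m)$ and use \eqref{eq:lower} and \eqref{eq:final}.

If $n_0=0$, let $\lambda\to\infty$ in $\HH$ with $x>0$. Then $F^*e^{-mz}\to1/2$ and $|\arg z|\le\pi/4+o(1)$. So outside a compact subset of $\HH$ we have
\[
\Re(Q_me^{-mz})\ge\tfrac14,\qquad\Re(ze^{-mz}\sinh mz)>0 .
\]
On that compact set $Q_m$ has no zero, by \eqref{eq:final}. Hence $F=z\sinh mz+bQ_m$ satisfies \eqref{eq:inf} for large $b>0$.

Since $|s^m|\le e^{m|x|}$, it follows from \eqref{eq:inf} that $F+\nu s^m$ has no zero in $\HH$ for all small real $\nu$. By Lemma \ref{le:assign}, one of these functions is $F_B$ for a real matrix $B$. \qed

\begin{rem}
The passive case can be rescaled. Consider the heat equation on $[0,1]$ with insulated ends, and with collocated point sensors and point sources at $0,1/m,\dots,1$. As $m\to\infty$ through even values, the supremum of the decay rates over all real static gain matrices is $(5+o(1))\pi^2m^2$. By Remark \ref{rem:energy}, symmetric gains, and in particular local ones, give at most $\pi^2m^2$.
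\end{rem}

\subsection{Long time behaviour under noise}\label{sec:long}

Let $n_0\ge1$, let $B$ be real, and work in the real part of $\mathcal X$. Let $Z^a$ be an $n_0$-dimensional fractional Brownian motion with Hurst parameter $H\in[1/2,1)$. For a real $n_0\times n_0$ matrix $C_{aa}$, put $\mathcal C_aq=(0,C_{aa}q)$. The stochastic model of \cite[Section 3]{BM} is
\begin{equation}\label{eq:sde}
\mathrm d\fv(t)=\cA\fv(t)\dd t+\mathcal C_a\dd Z^a(t),\qquad\fv(0)=\fv_0 .
\end{equation}
Its weak solution is $\fv(t)=\cS(t)\fv_0+\int_0^t\cS(t-u)\mathcal C_a\dd Z^a(u)$. We denote the quadratic Wasserstein distance by $W_2$.

\begin{cor}
Let Assumption \ref{ass} hold, with $n_0\ge1$, $B$ real and $\omega(\cA)>0$. Then the solution of \eqref{eq:sde} converges in law to a centered Gaussian measure $\mu$, and
\[
-\lim_{t\to\infty}\frac1t\log\sup_{|\fv_0|\le1}W_2\big(\operatorname{Law}\fv(t),\mu\big)=\omega(\cA)<p+\tfrac{17}2\pi^2 .
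\]
For every $p\ge0$ and $H\in[1/2,1)$, the constant is optimal, already among paths with one soma.
\end{cor}

\begin{proof}
Extend $Z^a$ to negative times. By exponential stability,
\[
\bar\fv(t)=\int_{-\infty}^t\cS(t-u)\mathcal C_a\dd Z^a(u)
\]
converges in mean square. It is a stationary centered Gaussian process; let $\mu$ be the law of $\bar\fv(0)$. We have $\fv(t)-\bar\fv(t)=\cS(t)(\fv_0-\bar\fv(0))$. This coupling and a comparison of means give
\[
|\cS(t)\fv_0|\le W_2\big(\operatorname{Law}\fv(t),\mu\big)\le\|\cS(t)\|\,\big(|\fv_0|+(\mathbb E|\bar\fv(0)|^2)^{1/2}\big).
\]
It remains to apply Theorems \ref{th:upper} and \ref{th:sharp}.
\end{proof}

\section{General complex feedback}\label{sec:complex}

The generation result of \cite{BM} allows complex matrices. These do not remove the limit on the decay rate.

\begin{theo}
Let Assumption \ref{ass} hold and let $B\in M_n(\C)$. Then $\omega(\cA)<p+\frac{37}2\pi^2$. If $n_0=0$, then $\omega(\cA)<p+5\pi^2$, and this last bound is optimal.
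\end{theo}

\begin{proof}
The argument for graphs with a cycle did not involve $B$, so let $\mathsf G$ be a tree. Consider the real entire function $G(\lambda)=F_B(\lambda)\overline{F_B(\bar\lambda)}$. For every $\omega\le\omega(\cA)$ it has an expansion of the form \eqref{eq:positive}, with infinitely many positive coefficients. By \eqref{eq:values},
\[
G(\lambda_l)=|n_0\lambda_l+\sigma^\top B\sigma|^2 .
\]
If $n_0=0$, then $G(\lambda_1)=G(\lambda_3)$, and the last part of the proof of Theorem \ref{th:upper} applies to $G$. Optimality is Theorem \ref{th:sharp}(1).

In general, the second divided differences of $G$ at $\lambda_1,\lambda_3,\lambda_5$ and at $\lambda_2,\lambda_4,\lambda_6$ both equal $n_0^2$. If we could take $\omega=37\pi^2/2$, their equality would read
\[
\sum_{k\ge0}a_k\Big(\frac{\pi^2}2\Big)^k\big[10\cdot35^k-15\cdot19^k+5(-13)^k-5\cdot29^k+8\cdot5^k-3(-35)^k\big]=0 .
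\]
The bracket vanishes for $k\le2$. For $k\ge3$ it is at least
\[
35^{k-3}\big(7\cdot35^3-15\cdot19^3-5\cdot13^3-5\cdot29^3\big)>0,
\]
which is a contradiction.
\end{proof}

For complex matrices on networks with somata, the supremum of $\omega(\cA)-p$ thus lies between $17\pi^2/2$ and $37\pi^2/2$. We have not determined it. Our arguments also use that all edges are identical, and they do not cover the variable coefficients $p_j(x)$ allowed in \cite{BM}.

\end{document}
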